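# Three parameter values per run: a conditional threshold for amortized Bayesian estimation of state-affine simulation models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Likelihood-free inference; Surrogate likelihood; Design of simulation experiments; Agent-based model; Computational lower bound

## Abstract

Surrogate likelihoods for time-series simulators are normally trained on runs that hold the parameter vector fixed. This paper asks how many parameter vectors a single run must be allowed to use. The models considered have Gaussian aggregate noise of known variance and small idiosyncratic noise. Their mean response is driven by a hidden state of dimension $r$, whose transition matrix is linear in $K$ known features of the parameters and lagged aggregates. The modeller observes only aggregates, but may overwrite the parameters and lagged aggregates during a run. With three parameter vectors per run, a least-squares surrogate recovers the exact posterior to expected total variation error $\varepsilon$, for data drawn from the prior predictive distribution. The cost is polynomial in $r$, $K$, the size of the dataset and $1/\varepsilon$. With two parameter vectors per run, assuming that pseudorandom functions of logarithmic depth exist, no polynomial-time procedure attains error $1/4$ over the class. This remains true however the two vectors are chosen and however often a run alternates between them. The lower bound is a worst-case statement, and the polynomial in the upper bound has high degree.

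## 1. Introduction

Agent-based models (ABMs) and other large simulators rarely have a tractable likelihood, and running them is expensive. A natural response is to simulate once, fit a surrogate, and use it for every empirical dataset that comes along. This is known as amortization. Barde (2024) develops it for time series, with a Gaussian process (GP) that predicts the next observation from the previous one and the parameters. The attraction is that one step of a model can be simple even when its long-run behaviour is not.

Hidden state is the obstacle. The last observation does not summarize an ABM, and the diagnostics in Barde (2024) show posteriors that are too narrow in both non-Markov applications. That paper ends with two requests. One is for surrogates that can cope with more lags and more parameters. The other is for better ways of choosing training runs without looking at the empirical data.

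Existing work offers many surrogates, including kernel density estimates (Grazzini et al., 2017), neural likelihoods (Papamakarios et al., 2019), and their truncated and composite versions (Tsampourakis and Elvira, 2026; Yan et al., 2026). It also offers adaptive rules for placing runs (Gutmann and Corander, 2016; Lamperti et al., 2018), and accuracy guarantees conditional on summary statistics (Frazier et al., 2024). All of these assign one parameter vector to each run.

This paper shows that this convention can itself be the bottleneck. We study *state-affine* simulators, in which a hidden vector is updated by a matrix that depends linearly on known features of the current inputs. Aggregate noise is Gaussian with known variance, and idiosyncratic noise is small. The class includes VARMA processes and large populations of finite-state agents who interact through published aggregates. The simulator is a black box whose inputs can be overwritten. There are two results.

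1. **Three parameter vectors per run suffice** (Theorem 1). Training runs take their past from one simulation, their present from a second and their future from a third. Polynomially many such runs give a surrogate posterior close to the exact one, on average over the prior predictive distribution. No Markov, mixing, stability or identification condition is needed.

2. **Two do not suffice**, under a standard cryptographic assumption (Theorem 2). Every polynomial-time procedure restricted to two parameter vectors per run fails on some models in the class. This covers fixed-parameter designs, active learning, permanent policy changes, impulse responses, temporary shocks and arbitrary on-off schedules.

Theorem 1 builds on earlier work. Learning a hidden linear state from concatenated prefixes and suffixes comes from automata learning (Angluin, 1987; Beimel et al., 2000), and also underlies tensor cross approximation (Oseledets and Tyrtyshnikov, 2010). Liu and Moitra (2024) and Golowich et al. (2025) obtain noise-tolerant versions without conditioning assumptions. The latter is the closest work. It learns state-affine sequence models over a finite alphabet, splices sampled sequences, and chooses coefficients by convex optimization. Theorem 1 adapts that plan to continuous inputs and posterior distributions, with no norm bound on the hidden dynamics.

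The main new contribution is Theorem 2, and with it the exact threshold. Deriving hardness of learning from pseudorandomness is classical (Valiant, 1984; Kharitonov, 1993). Together with the theorem of Barrington (1989), it readily handles fixed-parameter runs. That argument breaks down with two parameter vectors, because alternating between a vector and its negative lets the experimenter choose the bit read at every step of the hidden computation. We construct models that cancel what such experiments would reveal.

Section 2 defines the models and the surrogate, and section 3 states the lower bound. Section 4 verifies the assumptions for two model families, and section 5 discusses limitations. Proofs are in appendices B and C.

## 2. A one-step-ahead surrogate trained on spliced runs

### 2.1. Simulation models with hidden state: setup

In period $t=1,\dots,T$ the simulator receives an input $u_t=(\vartheta_t,y_{t-1})\in\Theta\times\mathbb R^M$, consisting of a parameter vector and lagged aggregates. It computes $X_t\in\mathbb R^M$ from $u_1,\dots,u_t$ and its own random draws, and reports

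$$Y_t=X_t+\sigma\xi_t. \tag{1}$$

The $\xi_t$ are standard Gaussian vectors, independent of each other and of those draws, and $\sigma>0$ is known. Different runs use independent randomness.

In an *ordinary run* at $\theta$, the inputs are $u_t=(\theta,Y_{t-1})$ with $Y_0=0$. This defines the likelihood $p(y\mid\theta)$. In a *driven run*, the modeller supplies the sequence $u=(u_1,\dots,u_T)$. In both cases only $Y_1,\dots,Y_T$ are observed.

Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Appendix A lists the main symbols.

**Assumption 1.** *There are a known integer $r$ and a known feature map $\phi=(\phi_1,\dots,\phi_K)$ with the following property. For some unknown $z_0\in\mathbb R^r$ and unknown matrices $A_{t,k}$, $C_t$, set*

$$A_t(\cdot)=\sum_{k=1}^K\phi_k(\cdot)A_{t,k},\qquad z_t(u)=A_t(u_t)z_{t-1}(u),\qquad \mu_t(u)=C_tz_t(u). \tag{2}$$

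*For every fixed $u$, the stacked aggregates satisfy $X=\mu(u)+e+\zeta$ in $\mathbb R^{TM}$, where $e$ is non-random, $E\zeta=0$, and*

$$\|e\|\le\beta\sigma,\qquad E\|\zeta\|^2\le\eta^2\sigma^2,\qquad Ee^{\langle v,\zeta\rangle}\le e^{\sigma^2\|v\|^2/2}\ \text{ for all }v. \tag{3}$$

Here $\beta$ measures approximation error and $\eta$ measures idiosyncratic noise. The features describe a single step. Over a whole run, $\mu_t$ is a polynomial of degree $t$ in the features, and can depend on the entire history.

The leading example is a *population model*. It has $n$ agents, each with $r$ private states, drawn independently from an initial distribution $z_0$. Given the inputs, agents move independently according to stochastic matrices $A_t(u_t)$ of the form (2). Each agent reports a value in $[-1,1]^M$ determined by its state and the date, and $X_t$ is the average report. Section 4.2 checks Assumption 1 for these models.

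Let $\pi$ be a prior on $\Theta$. A surrogate likelihood $\hat p$ gives a posterior $\hat\pi(d\theta\mid y)\propto\hat p(y\mid\theta)\pi(d\theta)$. We measure its accuracy by

$$\mathrm{Err}=E\,\mathrm{TV}\big(\pi(\cdot\mid Y^*),\hat\pi(\cdot\mid Y^*)\big), \tag{4}$$

where TV is total variation distance, normalized to lie in $[0,1]$. The expectation is over the training data and an independent ordinary run $Y^*$ at $\theta^*\sim\pi$.

### 2.2. Training design and surrogate likelihood

First draw $\theta^1,\dots,\theta^S$ independently from $\pi$ and perform one ordinary run at each. Let $u^1,\dots,u^S$ be their input sequences.

Next, for every date $s$ and every triple $(a,j,b)\in\{1,\dots,S\}^3$, perform $R$ driven runs with the *spliced* input

$$\big(u^a_1,\dots,u^a_{s-1},\ u^j_s,\ u^b_{s+1},\dots,u^b_T\big). \tag{5}$$

Such a run uses at most three parameter vectors and changes parameter at most twice. Average the $R$ outputs and retain dates $s,\dots,T$. Place the resulting vector in column $(a,j)$ and row block $b$ of a matrix $\hat H_s$. Let $\bar y^a_t$ be the average over $b$ of the date-$t$ entries in column $(a,a)$ of $\hat H_t$.

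To evaluate the surrogate at $(\theta,y)$, put $u_s=(\theta,y_{s-1})$ and

$$\gamma_s=\Phi_s^+\phi(u_s),\qquad \Phi_s=\big[\phi(u^1_s)\ \cdots\ \phi(u^S_s)\big],$$

where $+$ denotes the pseudo-inverse. These are the GP interpolation weights for the kernel $\phi(\cdot)^\top\phi(\cdot)$.

The hidden state at date $s$ is represented by a vector $c_s\in\mathbb R^S$ of weights on the training runs. Fix $c_0=(1/S,\dots,1/S)$ and define

$$w_s=\operatorname{vec}\big(\operatorname{diag}(c_s)-c_{s-1}\gamma_s^\top\big),$$

with entries indexed by $(a,j)$. For each $t$ separately, and for a constant $\nu>0$, minimize

$$J_t(c_1,\dots,c_t)=\sum_{s=1}^t\Big(\|\hat H_sw_s\|^2+\nu^2\|c_s\|^2\Big). \tag{6}$$

This is a ridge regression with a unique solution. Writing $\hat c_t$ for its last component, set

$$\hat\mu_t=\sum_{a=1}^S\hat c_{t,a}\,\bar y^a_t,\qquad \hat p(y\mid\theta)=\prod_{t=1}^T\mathcal N\big(y_t\mid\hat\mu_t,\sigma^2I_M\big). \tag{7}$$

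Since $\hat\mu_t$ depends only on $\theta$ and $y_1,\dots,y_{t-1}$, this is a normalized one-step-ahead likelihood. It uses all available lags.

### 2.3. Accuracy of the surrogate posterior

**Theorem 1.** *Let $0<\varepsilon<1$ and set*

$$\delta=\frac{\varepsilon}{16},\qquad S=\Big\lceil\frac{2T(2r+K)}{\delta}\Big\rceil,\qquad R=\Big\lceil\frac{192\,S(S+TM)}{\delta^2}\Big\rceil,\qquad \nu=\delta\sigma.$$

*Suppose that Assumption 1 holds with $\eta\le\delta$ and $\beta\le\delta/(2S^{3/2})$. Then, for every prior, the surrogate (7) has $\mathrm{Err}\le\varepsilon$.*

**Proof.** See appendix B.

The number of runs is

$$S+TS^3R=O\big(MT^6(r+K)^5\varepsilon^{-7}\big).$$

Evaluating (7) requires $T$ pseudo-inverses and $T$ linear systems of size at most $TS$. The number of parameters affects these costs only through the features.

The theorem also controls simulation-based calibration (Talts et al., 2018). Replacing $\theta^*$ by a draw from $\hat\pi(\cdot\mid Y^*)$ makes its rank among surrogate posterior draws uniform, with ties broken at random. The actual rank distribution, averaged over training data, is therefore within $\varepsilon$ of uniform.

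## 3. Bayesian estimation with two parameter values per run

### 3.1. Two-valued training procedures

The *size* of a population model with $d_\Theta$ parameters is

$$Z=d_\Theta+M+T+r+K+n+1/\sigma.$$

A *procedure* is a randomized algorithm that knows these quantities, the prior and the features. It performs runs and then returns a non-negative surrogate $\hat p(y\mid\theta)$ that defines a proper posterior. It sees no empirical data during training and makes no runs afterwards. Its running time bounds both training and one evaluation of $\hat p$.

A procedure is *two-valued* if each of its runs uses at most two distinct parameter vectors. The pair may differ between runs and may be chosen adaptively. The timing of changes and the lagged aggregates supplied are unrestricted.

We follow the usual conventions for polynomial time. Numbers carry polynomially many bits, negligible rounding errors are ignored, and features and prior draws are computable in polynomial time.

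**Assumption 2.** *There is a keyed family of functions $f:\{-1,1\}^d\to\{-1,1\}$, each computed by a Boolean circuit of fan-in two and depth $O(\log d)$, that is pseudorandom. That is, for every randomized polynomial-time algorithm with oracle access, the acceptance probabilities for $f$ with a random key and for a uniformly random function differ by $o(1)$ as $d\to\infty$.*

Naor and Reingold (2004) show that this follows from the decisional Diffie–Hellman assumption.

### 3.2. The lower bound and the threshold

**Theorem 2.** *Suppose that Assumption 2 holds, and fix an integer $\kappa\ge1$. For each large $d$ there is a family of population models, indexed by the key, with $\theta=(\theta_0,\dots,\theta_d)$ uniform on $[-1,1]^{d+1}$, $M=1$ and $n\ge dT/\sigma^2$. The models share their features and their size $Z$, which is polynomial in $d$. With probabilities and expectations also averaged over the key, the following hold as $d\to\infty$.*

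*(a) The data determine the parameters. An estimator that knows the model recovers every coordinate of $\theta^*$ to within $d^{-2}$, with probability $1-o(1)$.*

*(b) Every two-valued procedure with running time at most $Z^\kappa$ has*

$$\mathrm{Err}\ge1-2^{-1/2}-o(1).$$

*(c) If such a procedure instead returns a point estimator or a posterior sampler, its output has the correct sign of $\theta^*_0$ with probability at most $1/2+o(1)$.*

**Proof.** See appendix C.

**Corollary.** *Suppose that Assumption 2 holds and fix $0<\varepsilon\le1/4$. Consider all population models with $n\ge256\,TM/(\varepsilon\sigma)^2$. The smallest number of distinct parameter vectors per run with which a polynomial-time procedure can guarantee $\mathrm{Err}\le\varepsilon$ on this class is three. The smallest number of parameter changes per run is two.*

**Proof.** By section 4.2, Theorem 1 applies to the whole class. A polynomial-time procedure runs in time $Z^\kappa$ for some $\kappa$. The corresponding models of Theorem 2 belong to the class for large $d$, and $1-2^{-1/2}>1/4$. Finally, a run with at most one change is two-valued. □

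The number three arises as follows. Suppose a run alternates a few times between two vectors. If one of them is rare, the agents can outvote it. If both are common, long stretches of each are available, and a telescoping identity uses these stretches to cancel what the changes would reveal. Runs with many changes are made almost uninformative by a randomized consistency check. A splice (5) escapes these defences, because its middle vector is present for one period only, between two other regimes.

## 4. Applications

### 4.1. VARMA processes

The non-Markov benchmark in Barde (2024) is a VARMA(1,1) process. With isotropic innovations and zero initial conditions, it reads $Y_t=AY_{t-1}+\sigma\xi_t+\sigma B\xi_{t-1}$. This is (1) with

$$X_t=(A+B)Y_{t-1}-BX_{t-1},\qquad X_0=0.$$

Take $z_t=(1,X_t)$ and the features $1$, $B_{ij}$ and $(A_{ij}+B_{ij})y_j$. Assumption 1 holds with $r=M+1$, $K=2M^2+1$ and $\beta=\eta=0$. Theorem 1 therefore recovers the full-likelihood posterior of $(A,B)$, without restricting the prior to stable or invertible processes.

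### 4.2. Large populations of interacting agents

In a population model with fixed inputs, $z_t(u)$ is the distribution of an agent's state, so $EX=\mu(u)$. The fluctuation $\zeta$ is a centred average of $n$ independent vectors in $[-1,1]^{TM}$. Hence $E\|\zeta\|^2\le TM/n$, and Hoeffding's lemma gives

$$Ee^{\langle v,\zeta\rangle}\le\exp\big(TM\|v\|^2/(2n)\big).$$

The conditions of Theorem 1 thus hold, with $\beta=0$, whenever $n\ge256\,TM/(\varepsilon\sigma)^2$.

The population has $r^n$ configurations, but the number of runs is polynomial in $r$ and does not grow with $n$. In ordinary runs the agents interact through the published aggregates. There is no restriction on the strength of this feedback, so persistent regimes are allowed.

The features need only approximate the agents' rules. Suppose each transition matrix is within $\tau\le1/T$ of a matrix of the form (2), uniformly in the input, in the operator norm induced by $\ell_1$. The two state vectors then differ by at most $(1+\tau)^T-1\le2T\tau$ in $\ell_1$. Assumption 1 follows with $\beta=2T\tau\sqrt{TM}/\sigma$.

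## 5. Conclusion

For large population models, and under Assumption 2, the design of the individual run decides whether amortized Bayesian estimation is possible in polynomial time. Three parameter vectors per run are enough. With two, no choice of surrogate or acquisition rule succeeds over the whole class.

The results have several limitations. The budget in Theorem 1 is far above the thousand runs used by Barde (2024), and no numerical evidence is offered here. The design requires a simulator whose inputs can be overwritten. The guarantee is an average over correctly specified data, with known Gaussian aggregate noise. ABMs with bilateral networks need not satisfy Assumption 1 with moderate $r$. Theorem 2 is conditional, concerns black-box procedures, and uses models built for the purpose. It does not say that fixed-parameter training fails on any particular applied model.

Two questions remain open. One is how far the factorial design (5) can be thinned. The other is whether the matrices $\hat H_s$ have low numerical rank in applied ABMs, which could be checked on a pilot design.

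## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $T$, $M$ | Number of periods and of observed aggregates |
| $r$, $K$, $n$ | Hidden dimension, number of features, number of agents |
| $u$, $z_t$, $\mu_t$ | Input sequence, hidden state, mean response |
| $\sigma$, $\eta$, $\beta$ | Aggregate noise, idiosyncratic noise, approximation error |
| $S$, $R$ | Ordinary training runs, replicates of each splice |
| $\hat H_s$, $H_s$ | Observed and noise-free splice matrices |
| $\gamma_s$, $c_s$ | Weights representing the input and the hidden state |

## Appendix B. Proof of the posterior error bound

The first lemma is a matrix form of the standard leave-one-out leverage argument.

**Lemma 1.** *Let $U_0,\dots,U_S$ be independent, identically distributed matrices with $k$ columns, and let $U$ stack $U_1,\dots,U_S$. There is a random variable $\lambda\ge0$ with $E\lambda\le k/(S+1)$ such that, whenever $\lambda\le1/2$, we have $U_0=DU$ for some $D$ with $\|D\|_F^2\le2\lambda$.*

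**Proof.** Stack $U_0$ above $U$, and let $\Pi$ be the orthogonal projection onto the column space of the result. Let $\Pi_{00}$ and $\Pi_{01}$ be its top blocks, and put $\lambda=\operatorname{tr}\Pi_{00}$. Since $\operatorname{tr}\Pi\le k$, exchangeability gives $E\lambda\le k/(S+1)$.

The projection satisfies

$$U_0=\Pi_{00}U_0+\Pi_{01}U,\qquad \Pi_{01}\Pi_{01}^\top=\Pi_{00}-\Pi_{00}^2.$$

If $\lambda\le1/2$, then $\|\Pi_{00}\|\le1/2$ and we may take $D=(I-\Pi_{00})^{-1}\Pi_{01}$. This gives $DD^\top=(I-\Pi_{00})^{-1}\Pi_{00}$, whose trace is at most $2\lambda$. □

For $s\le t$ define

$$V_{s,t}(u)=C_tA_t(u_t)\cdots A_{s+1}(u_{s+1}),\qquad V_{s,s}(u)=C_s.$$

Let $V_s(u)$ stack these matrices over $t=s,\dots,T$, and let $\bar V_s$ stack $V_s(u^1),\dots,V_s(u^S)$. Define $H_s$ as the matrix whose column $(a,j)$ is

$$\bar V_s\,A_s(u^j_s)\,z_{s-1}(u^a).$$

It is the value that $\hat H_s$ would take if every spliced run returned $\mu$ exactly.

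Call an input sequence $u$ *covered* if there are vectors $c^\circ_s$ and matrices $D_s$, for $s=1,\dots,T$, such that

1. $z_s(u)=\sum_ac^\circ_{s,a}z_s(u^a)$ for all $s$, and $\sum_s\|c_s^\circ\|^2\le1$;
2. $\Phi_s\gamma_s=\phi(u_s)$ and $\|\gamma_s\|\le1$ for all $s$;
3. $V_s(u)=D_s\bar V_s$ for all $s$, and $\sum_s\|D_s\|_F^2\le1$.

**Lemma 2.** *Suppose that $S\ge6T$, that $\max_s\|\hat H_s-H_s\|\le\nu$, and that $u$ is covered. Then*

$$\sum_{t=1}^T\|\hat\mu_t-\mu_t(u)\|^2\le81\nu^2.$$

**Proof.** Fix $t$. For any $c_1,\dots,c_t$, put

$$\hat z_s=\sum_ac_{s,a}z_s(u^a),\qquad \Delta_s=\hat z_s-A_s(u_s)\hat z_{s-1},$$

and note that $\hat z_0=z_0$. Condition 2 and (2) give $A_s(u_s)=\sum_j\gamma_{s,j}A_s(u_s^j)$. Therefore

$$H_sw_s=\bar V_s\Delta_s. \tag{8}$$

Also $\|w_s\|\le\|c_s\|+\|c_{s-1}\|$ and $\|c_0\|^2=1/S$, so

$$\sum_{s=1}^t\|w_s\|^2\le1+4\sum_{s=1}^t\|c_s\|^2. \tag{9}$$

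At $c=c^\circ$ every $\Delta_s$ vanishes, so $\hat H_sw_s=(\hat H_s-H_s)w_s$ by (8). Then (9) gives $J_t(c^\circ)\le6\nu^2$.

From now on let $c$ be the minimizer of $J_t$. It satisfies $\sum_s\|\hat H_sw_s\|^2\le6\nu^2$ and $\sum_s\|c_s\|^2\le6$. By (9), $\sum_s\|w_s\|^2\le25$, and hence

$$\Big(\sum_{s=1}^t\|H_sw_s\|^2\Big)^{1/2}\le(\sqrt6+5)\nu\le8\nu.$$

Let $D_{s,t}$ be the date-$t$ rows of $D_s$. Telescoping, condition 3 and (8) give

$$C_t\hat z_t-\mu_t(u)=\sum_{s=1}^tV_{s,t}(u)\Delta_s=\sum_{s=1}^tD_{s,t}H_sw_s.$$

By Cauchy–Schwarz, the squared norm of this vector is at most $64\nu^2\sum_{s\le t}\|D_{s,t}\|_F^2$. These bounds sum over $t$ to at most $64\nu^2$.

Finally, $\hat\mu_t-C_t\hat z_t$ is the average of $S$ disjoint blocks of $(\hat H_t-H_t)\operatorname{vec}(\operatorname{diag}(c_t))$. Its squared norm is at most $6\nu^2/S$, and these bounds sum over $t$ to at most $\nu^2$. The triangle inequality gives $(8\nu+\nu)^2$. □

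**Proof of Theorem 1.**

*Step 1: the empirical input is usually covered.* The input sequence $u^*$ of $(\theta^*,Y^*)$ and the sequences $u^1,\dots,u^S$ are independent and identically distributed. For every $s$, apply Lemma 1 to $z_s(\cdot)^\top$, to the transposed date-$s$ feature vector, and to $V_s(\cdot)$.

The sum of the resulting $3T$ variables $\lambda$ has expectation at most $T(2r+K)/(S+1)\le\delta/2$. It is therefore at most $1/2$ with probability at least $1-\delta$. On this event $u^*$ is covered. For condition 2 we use that the pseudo-inverse returns the solution of smallest norm.

*Step 2: the splice matrices are accurate.* Condition on the ordinary training runs. The mean of $\hat H_s-H_s$ has $S^3$ blocks, each of norm at most $\beta\sigma$. Its norm is thus at most $S^{3/2}\beta\sigma\le\nu/2$.

Let $N_s$ be the centred part. For unit vectors $v,v'$ and real $x$, independence of the runs and (3) give

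$$E\exp(x\,v^\top N_sv')\le\exp(x^2\sigma^2/R).$$

It follows that $\Pr(v^\top N_sv'>\nu/4)\le\exp(-R\delta^2/64)$.

The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. Moreover, $\|N_s\|$ is at most twice the maximum of $v^\top N_sv'$ over a pair of such nets (Vershynin, 2018, sections 4.2 and 4.4). The matrix $N_s$ has $S^2$ columns and at most $STM$ rows, so

$$\Pr\Big(\max_s\|N_s\|>\nu/2\Big)\le T\,9^{S(S+TM)}e^{-3S(S+TM)}\le T/S\le\delta.$$

Now fix the training data. Let $P$ be the true joint law of $(\theta^*,Y^*)$, and define

$$G=\Big\{(\theta,y):\sum_t\|\hat\mu_t-\mu_t\|^2\le81\nu^2\Big\}.$$

Steps 1 and 2 and Lemma 2 show that $E\,P(G^c)\le2\delta$.

*Step 3: idiosyncratic noise is negligible.* Let $P^\circ$ and $\hat P$ be the joint laws with prior $\pi$ and Gaussian one-step densities of covariance $\sigma^2I_M$, centred at $\mu_t$ and $\hat\mu_t$ respectively.

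The law $P$ is a mixture, over the simulator's internal draws, of such laws centred at $X_t$. Use convexity of the Kullback–Leibler divergence, and then apply (3) to each fixed input sequence. This gives $D_{KL}(P^\circ\|P)\le(\beta^2+\eta^2)/2$. By Pinsker's inequality, $\mathrm{TV}(P,P^\circ)\le3\delta/4$.

*Step 4: from predictions to posteriors.* Put $\tilde\mu_t=\hat\mu_t$ if $\sum_{s\le t}\|\hat\mu_s-\mu_s\|^2\le81\nu^2$, and $\tilde\mu_t=\mu_t$ otherwise. This depends only on $\theta$ and earlier observations, so it defines a joint law $\tilde P$ in the same way.

Since $\sum_t\|\tilde\mu_t-\mu_t\|^2\le81\nu^2$ everywhere, $D_{KL}(P^\circ\|\tilde P)\le81\delta^2/2$. Hence $\mathrm{TV}(P^\circ,\tilde P)\le9\delta/2$. The densities of $\tilde P$ and $\hat P$ agree on $G$, so

$$\mathrm{TV}(P^\circ,\hat P)\le P^\circ(G^c)+\mathrm{TV}(P^\circ,\tilde P)\le P(G^c)+\tfrac34\delta+\tfrac92\delta.$$

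Combining the bounds gives $E\,\mathrm{TV}(P,\hat P)\le8\delta$.

For fixed training data, the expected distance between the posteriors equals the distance from $P$ to the law that combines the true marginal of $y$ with $\hat\pi(\cdot\mid y)$. That law is within $\mathrm{TV}(P,\hat P)$ of $\hat P$. Therefore $\mathrm{Err}\le16\delta=\varepsilon$. □

## Appendix C. Proof of the lower bound for two-valued procedures

### C.1. Functions that an agent can compute on average

Barrington (1989) shows that a Boolean circuit of fan-in two and depth $D$ is computed by a branching program with five states and at most $4^D$ steps. Such a program starts in a fixed state. At step $t$ it reads one coordinate $\iota(t)$ of the input and updates its state deterministically. The final state determines the output.

Fix such a program for the function $f$ of Assumption 2. Pad it with idle steps so that its length $\ell$ is a polynomial in $d$ that does not depend on the key. Throughout, $d\ge5$.

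Fix an integer $k\ge1$, and put $B=12k+1$ and $L=B\ell$. A *word* is a sequence $x=(x_1,\dots,x_L)$ of *letters* in $\{-1,1\}^d$. A *change* is an index $t$ with $x_t\ne x_{t-1}$.

A real function $F$ of words has *order* $m$ if

$$F(x)=d^m\,E\,h(\text{final state})$$

for some function $h$ with $|h|\le1$ and some Markov chain of the following kind. The chain has at most $d^m$ states, its initial law does not depend on $x$, and its transition probabilities at step $t$ are polynomials of degree at most $m$ in $x_t$.

Three closure properties follow from the definition.

- A function of order $m$ has every larger order, by rescaling $h$.
- A product of functions of orders $m$ and $m'$ has order $m+m'$. Run the two chains independently in parallel.
- A linear combination of at most $d^{m'}$ functions of order $m$, with coefficients in $[-1,1]$, has order $m+m'$. Choose one term uniformly at the start and rescale $h$.

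Below, *bounded order* means an order that depends on $k$ but not on $d$ or the key.

### C.2. Masking the changes in a two-letter word

Divide a word into $B$ consecutive blocks of length $\ell$. A block is *pure* if all its letters are equal. Let $x^{(l)}$ be the first letter of block $l$.

Let $F_i(x)\in\{-1,1\}$ be the output of the program when step $t$ reads its bit from the $t$-th letter of block $i$. This function has order one. If block $i$ is pure, then $F_i(x)=f(x^{(i)})$.

The next lemma evaluates $f$ at a letter that is seen only once, provided that it equals one of two reference letters.

**Lemma 3.** *For all $i<j$ and all $l$ there is a function $W^{ij}_l$ of bounded order with the following property. If blocks $i$ and $j$ are pure, with letters $a$ and $b$, and $x^{(l)}\in\{a,b\}$, then $W^{ij}_l(x)=f(x^{(l)})$.*

**Proof.** For $0\le t\le\ell$, let $G_t$ be the output of the program when steps $1,\dots,t$ read from the corresponding positions of block $i$, and the remaining steps read from those of block $j$. For $t\ge1$ and $v=\pm1$, define $G_t[v]$ in the same way, except that step $t$ is given the bit $v$. Because block $i$ precedes block $j$, all these functions have order one. Put

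$$W^{ij}_l=F_i+\sum_{t=1}^{\ell}\Bigg(\sum_{v=\pm1}\frac{1+v\,x^{(l)}_{\iota(t)}}{2}\,G_t[v]-G_t\Bigg).$$

This has bounded order by the closure properties. The inner sum equals $G_t[x^{(l)}_{\iota(t)}]$.

If the two blocks are pure, then $G_t[a_{\iota(t)}]=G_t$ and $G_t[b_{\iota(t)}]=G_{t-1}$. When $x^{(l)}=a$, every bracket vanishes and $W^{ij}_l=f(a)$. When $x^{(l)}=b$, the brackets sum to $G_0-G_\ell=f(b)-f(a)$, and $W^{ij}_l=f(b)$. □

Outside the conditions of Lemma 3, $W^{ij}_l$ need not be $\pm1$ and may reveal the internal steps of the program. The next lemma removes all dependence on those values.

**Lemma 4.** *There is a function $F$ of bounded order such that, for every word with at most two distinct letters and at most $k$ changes,*

$$F(x)=\operatorname{Maj}\big(f(x^{(1)}),\dots,f(x^{(B)})\big), \tag{10}$$

*where $\operatorname{Maj}$ denotes the majority sign.*

**Proof.** First treat the symbols $F_i$ and $W^{ij}_l$ as free variables in $\{-1,1\}$, and define a Boolean function $\Psi$ of them.

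- If at least $2B/3$ of the $F_i$ share a sign, $\Psi$ returns that sign.
- Otherwise, for each $l$, take the majority of $W^{ij}_l$ over all pairs $i<j$ with $F_i\neq F_j$, resolving ties as $+1$. Then $\Psi$ returns the majority of these $B$ results.

The number of arguments of $\Psi$ depends only on $k$, and its multilinear extension has coefficients in $[-1,1]$. Let $F$ be this extension, evaluated at the functions $F_i(x)$ and $W^{ij}_l(x)$. It has bounded order.

We use the following property of multilinear extensions. Suppose some arguments are fixed at values $\pm1$, and $\Psi$ has the same value for every Boolean choice of the others. Then the extension has that value for every real choice of the others. This holds because a multilinear polynomial that is constant on a Boolean cube is constant.

Now take a word as in the statement. At most $k$ blocks are impure, so $F_i=f(x^{(i)})$ for all but at most $k$ indices.

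Suppose first that at least $2B/3$ of the $F_i$ share a sign. Then $F$ equals that sign, whatever the values of the $W^{ij}_l$. At least $2B/3-k>B/2$ of the $f(x^{(i)})$ have that sign too, so (10) holds.

Otherwise each sign occurs more than $B/3>4k$ times among the $F_i$. More than three quarters of the blocks of each sign are then pure. Among the pairs with $F_i\ne F_j$, more than $9/16$ therefore consist of two pure blocks.

The blocks of such a pair carry different letters, since their values of $f$ differ. The word has only two letters, so every $x^{(l)}$ is one of them. Lemma 3 gives $W^{ij}_l=f(x^{(l)})$ for all these pairs and all $l$. Together with the $F_i$, these arguments force $\Psi$ to equal the right side of (10). The property above completes the proof. □

### C.3. The population models

Given $\kappa$, take $k=6\kappa+6$ and $T=d+L+1$. Choose a constant integer $m\ge5$ such that $T\le d^m$ and the function $F$ of Lemma 4 has order $m$. Let $h$ be the output function of its chain.

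Words with more than $k$ changes are handled by standard polynomial fingerprinting. Let $q$ be the smallest prime in $[d^{m+1},2d^{m+1}]$. For a letter $a$ and a residue $\alpha$ modulo $q$, write

$$a[\alpha]=\sum_{j=1}^da_j\alpha^{j-1}\bmod q.$$

Two distinct letters agree for at most a fraction $(d-1)/q\le d^{-m}$ of the residues.

Define a *checking chain* as follows. At step $t$ it draws a fresh uniform $\alpha$ and stores $(\alpha,x_t[\alpha])$. At the next step it first compares the stored value with $x_{t+1}[\alpha]$, and enters an absorbing dead state if they differ. Counting its initial state, it has $q^2+2$ states.

Its survival probability $\rho(x)$ is the product of the agreement fractions of consecutive letters. Thus $\rho$ does not depend on the key and is computable in time polynomial in $d$. It equals one on constant words, and

$$\rho(x)\le d^{-m(k+1)}\quad\text{if $x$ has more than $k$ changes.} \tag{11}$$

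Write $\operatorname{sgn}\theta\in\{-1,1\}^d$ for the signs of $\theta_1,\dots,\theta_d$, counting zero as positive. Agents ignore the lagged aggregates and behave as follows.

1. In each period $t\le d$, an agent reports a fresh $\pm1$ draw whose mean is coordinate $t$ of the current parameter vector.
2. In the next $L$ periods it reports zero. Meanwhile it runs the chain for $F$ and the checking chain independently, on the word $x$ formed by the signs of the successive parameter vectors.
3. In period $T$ it reports a $\pm1$ draw with mean $\vartheta_{T,0}\,h\,\mathbf 1\{\text{not dead}\}$, where $\vartheta_{T,0}$ is coordinate $0$ of the current parameter vector.

Given the inputs, the final reports are independent of each other and of all earlier reports. Their mean is

$$\vartheta_{T,0}\,\rho(x)\,d^{-m}F(x). \tag{12}$$

Set $\sigma=d^{-m-3}$ and $n=d^{3m+7}$, so that $n\ge dT/\sigma^2$. The number of agent states can be taken as $r=2d^m(q^2+2)=O(d^{3m+2})$.

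As features, take the coordinates of $\theta$, together with all products of a monomial of degree at most $m$ in $\operatorname{sgn}\theta$ and at most two indicators $\mathbf 1\{(\operatorname{sgn}\theta)[\alpha]=v\}$. These features do not depend on the key, and they span all the transition probabilities. Their number is $K=O(d^{5m+4})$. Consequently $Z\le d^{6m}$ for large $d$.

### C.4. Proof of Theorem 2

*Part (a).* In an ordinary run the word is constant, so $\rho=1$ and $F=f(\operatorname{sgn}\theta)$. Hence $Y_t$ has mean $\theta_t$ for $t\le d$, and $d^mY_T$ has mean $\theta_0f(\operatorname{sgn}\theta)$. Each of these $d+1$ variables has variance at most $2d^{-6}$.

By Chebyshev's inequality, all are within $d^{-2}$ of their means with probability $1-O(1/d)$. Under the prior, all $|\theta_j|$ exceed $d^{-2}$ with probability $1-O(1/d)$. On both events, the estimator

$$\tilde\theta_t=Y_t\quad(1\le t\le d),\qquad\tilde\theta_0=d^mY_T\,f(\operatorname{sgn}\tilde\theta)$$

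has the stated accuracy. The same events show that

$$\mathcal B=\{(\theta,y):\theta_0\,y_T\,f(\operatorname{sgn}\theta)>0\}$$

has probability $1-o(1)$.

*Imitating the training runs.* Fix a two-valued procedure with running time at most $Z^\kappa$. Given an oracle $g:\{-1,1\}^d\to\{-1,1\}$, answer each of its runs as follows. Generate the first $T-1$ outputs from their true law, which does not involve the key. Generate the last output from $n$ independent signs and the Gaussian noise. If the word has at most $k$ changes, give the signs the mean

$$\vartheta_{T,0}\,\rho(x)\,d^{-m}\operatorname{Maj}\big(g(x^{(1)}),\dots,g(x^{(B)})\big).$$

Otherwise give them mean zero. This takes time polynomial in $d$ and at most two oracle calls per run.

Suppose $g=f$. By (10) and (12), runs with at most $k$ changes are imitated exactly. For any other run, (11) and $|d^{-m}F|\le1$ bound the total variation error by $nd^{-m(k+1)}$. Coupling the runs one at a time, the error for the entire training record is at most

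$$Z^\kappa\,n\,d^{-m(k+1)}\le d^{m(6\kappa+6-k-1)}=d^{-m}. \tag{13}$$

*The sign of $\theta_0$ cannot be tested.* Let $\theta'$ denote $\theta$ with $\theta_0$ negated. Let $\chi(\theta,y)\in[0,1]$ be computable in polynomial time from the training record, and suppose that $\chi(\theta,y)+\chi(\theta',y)\le1$. We claim that

$$E\,\chi(\theta^*,Y^*)\le\tfrac12+o(1). \tag{14}$$

Consider the following oracle algorithm. It imitates the training, draws $\theta^*\sim\pi$, imitates an ordinary run $Y^*$ at $\theta^*$, and accepts with probability $\chi(\theta^*,Y^*)$. It runs in time polynomial in $d$. If $g=f$ with a random key, (13) shows that its acceptance probability is within $d^{-m}$ of the left side of (14).

Suppose instead that $g$ is uniformly random. Except with probability $2Z^\kappa2^{-d}$, the point $\operatorname{sgn}\theta^*$ was not queried during training. On that event, $g(\operatorname{sgn}\theta^*)$ is a fair sign, independent of the training record and of $\theta^*$.

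The law of $Y^*$ depends on this sign and on $\theta_0^*$ only through their product. Negating $\theta^*_0$ therefore preserves the joint law of the record, $\theta^*$ and $Y^*$. So the acceptance probability is at most $1/2+o(1)$, and Assumption 2 gives (14).

*Part (c).* Include the random draws of the estimator or sampler in the training record, and call its output $\hat\theta(y)$. Apply (14) with $\chi(\theta,y)=\mathbf 1\{\theta_0\hat\theta_0(y)>0\}$.

*Part (b).* Apply (14) with

$$\chi(\theta,y)=\frac{\hat p(y\mid\theta)}{\hat p(y\mid\theta)+\hat p(y\mid\theta')},$$

taken to be $1/2$ when the denominator vanishes. The prior is uniform, so the surrogate posterior density satisfies

$$\hat\pi(\theta\mid y)=\chi(\theta,y)\big[\hat\pi(\theta\mid y)+\hat\pi(\theta'\mid y)\big].$$

Let $\mathcal B_y=\{\theta:(\theta,y)\in\mathcal B\}$. This set is disjoint from its image under $\theta\mapsto\theta'$, so the bracket integrates to at most one over $\mathcal B_y$. Using $\min(v,v')\le\sqrt{vv'}$ on $\mathcal B_y$, followed by Cauchy–Schwarz,

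$$\int\min\{\pi(\theta\mid y),\hat\pi(\theta\mid y)\}\,d\theta\le\pi(\mathcal B_y^c\mid y)+\Big(\int\chi(\theta,y)\,\pi(\theta\mid y)\,d\theta\Big)^{1/2}.$$

The left side is one minus the distance between the posteriors. Taking expectations and applying Jensen's inequality,

$$1-\mathrm{Err}\le\Pr(\mathcal B^c)+\big(E\,\chi(\theta^*,Y^*)\big)^{1/2}\le2^{-1/2}+o(1).\qquad\square$$

The difficulty is specific to amortization. Once the empirical data have been seen, a single ordinary run with $\theta_0=1$ and the signs of $Y^*_1,\dots,Y^*_d$ reveals $f(\operatorname{sgn}\theta^*)$ with probability $1-o(1)$.
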